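# Critical-Step Selection Breaks the Statistical Query Barrier in Interactive State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided Pivotal Optimization (GPO) fine-tunes a reasoning policy by resetting it to the step with the largest estimated advantage and training on a new continuation. Existing analyses credit such resets with better coverage or lower variance. We prove that the choice of step can also change what a gradient method learns in polynomial time.

We study interactive state tracking: an unknown automaton with $w$ states reads inputs over $H$ turns, only the final answer is rewarded, and the inputs after a reset are drawn afresh. Suppose that the transitions are permutations, the start state is uniform, and every input has inverse-polynomial conditional probability. Then GPO, with any fixed number $m<w$ of Monte Carlo rollouts per step, trains a tabular chain-of-thought policy to near-optimal accuracy in $H$ updates and polynomially many rollouts. It uses a task-independent initialization, large steps and rounded weights. It needs no curriculum or intermediate labels.

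On the same class of tasks, every policy gradient method whose reset rule ignores the rewards of the current sample needs exponentially many gradient queries or exponentially small gradient error. This holds for every architecture, even with exact advantages. For independent uniform inputs, we also show that $H$ GPO gradients, processed by a purpose-built spectral method, suffice to learn any finite-state task.

## 1 Introduction

Outcome rewards say little about the steps of a long computation. When all steps must fit together, improving one of them is almost useless while the others are wrong. The policy gradient can then be exponentially small in the horizon [7, 8, 9]. Estimating it with less variance does not remove this obstacle.

Yu, Cheng, Wu and Xing [1] proposed GPO, which scores the steps of a trajectory by Monte Carlo (MC) rollouts and restarts generation from the best one. In their ablation, this rule beats the random resets of Satori [2]. Their regret bound assumes least-squares regression of the $Q$-function, and the rule enters only through a concentrability coefficient. This leaves a basic question: **can selecting the critical step make a task learnable when gradient training with random resets cannot learn it efficiently?**

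We show that it can, because the selection biases the gradient. GPO uses the rewards of some continuations of a prefix to decide whether to train on another continuation of that prefix. Its expected update therefore contains products of rewards from different rollouts. These products can be informative even when all averages over single episodes are essentially uninformative.

Our contributions are as follows.

- **Convergence of GPO.** Starting from chance accuracy, rounded gradient ascent with GPO learns every permutation tracking task with a uniform start state and sufficiently random inputs (Theorem 5.2). The result covers both the argmax and the softmax selection rules of [1] whenever $m<w$.
- **An exponential separation.** With inverse-polynomial gradient error, no reward-blind reset rule learns these tasks efficiently (Theorem 5.3). The separation holds for the default selection rule of [1], the argmax with four rollouts (Corollary 5.4).
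- **General finite-state tasks.** Under independent uniform inputs, GPO gradients suffice to learn arbitrary automata with a layerwise spectral method (Theorem 5.5).

The positive results concern interactive tasks, where a reset redraws future inputs. Section 6 shows that they fail without this feature.

## 2 Related Work

**Resets in reasoning.** Samanta et al. [3] compare targeted and random resets in conservative policy iteration. An oracle for improvable states saves a factor $p^{-2}$ in samples, where $p$ is the frequency of those states. Wang et al. [4] choose reset states to minimize gradient variance. Setlur et al. [5] obtain an exponential gain by supplying correct off-policy prefixes. Rohatgi and Foster [6] show a computational benefit of reset access itself. Our comparison is between two ways of choosing resets from the learner's own trajectories, with the cost of choosing included. To our knowledge, it is the first superpolynomial separation of this kind.

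**Learning long computations.** Huang et al. [7] and Ran-Milo et al. [8] prove that outcome-based training can stall on long instances and succeed when easier ones are present. Barzilai et al. [9] identify a related obstacle for parity. These works place the inputs in the prompt, so our setting differs from theirs. Kim and Suzuki [10] analyze stagewise learning of a chain of thought, and we borrow their use of large steps and weight rounding. Our policy learns its steps from last to first, as in policy search by dynamic programming [11], but nothing in the update prescribes that order.

**Statistical queries and correlated examples.** Our lower bound uses the standard argument of [12, 13]. See [14] for its connection to gradient descent and [15] for hardness of semiautomata. Multiplying the labels of examples that share some coordinates is the idea behind the Kushilevitz–Mansour algorithm [16]. The closest result on gradient training is by Cornacchia, Mikulincer and Mossel [17], who learn juntas from random walks using a temporal-difference loss. Here the loss is the ordinary policy gradient loss, the useful statistic comes from step selection, and the target may depend on every input. Theorem 5.5 adapts the tensor-train SVD [18] and is related to learning from conditional samples [19].

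## 3 Preliminaries

**Interactive state tracking.** Let $H,w,n\ge2$. A task consists of three objects, all unknown to the learner:

- a joint law for a prompt $x_1\in[w]$ and a hidden state $q_1\in[w]$;
- a law for the inputs $(x_2,\dots,x_H)\in[n]^{H-1}$, independent of $(x_1,q_1)$;
- transitions $\delta_h:[w]\times[n]\to[w]$, which give $q_h=\delta_h(q_{h-1},x_h)$ for $h\ge2$.

At step $h$, the policy sees $x_h$ and the earlier text, and writes $a_h$. The last output $a_H$ names an answer in $[w]$ or declines to answer. The reward $R$ is $1$ if the answer is $q_H$ and $0$ otherwise. Let $J(\pi)=\mathbb E R$, and let $J^*$ be its maximum over all policies.

**Resets and values.** The state after step $h$ is $s_h=(q_1,x_1,a_1,\dots,x_h,a_h)$, and $s_0$ is empty. A rollout from $s_h$ restores this state, including its hidden part. It draws the remaining inputs from their conditional law and runs the policy to the end.

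Write $Q_h=\mathbb E[R\mid s_h]$. Along an episode, $(Q_h)$ is a martingale. For a policy $\pi_\theta$, the symbol $\nabla Q_h$ denotes the gradient in $\theta$ with $s_h$ held fixed.

## 4 Method

Procedure I is the sampling scheme of [1], with $m$ rollouts per step and inverse temperature $\gamma$. We fix two conventions. The selected step belongs to the retained prefix, so only later steps are trained. Also, restarting from scratch is a candidate with score zero.

Procedure II trains a policy whose only memory is its previous token $a_{h-1}\in[w]$:
$$
\pi_1(b\mid x)\propto e^{\theta_1(x,b)},\qquad
\pi_h(b\mid a,x)\propto e^{\theta_h(a,x,b)}\quad(h\ge2).
$$
We call $\theta_h$ layer $h$.

> **Algorithm 1**
>
> **Procedure I: one GPO sample**
> 1. Play an episode and store $s_0,\dots,s_{H-1}$.
> 2. For each $j$, let $Y_j$ be the mean reward of $m$ independent rollouts from $s_j$.
> 3. Set $\hat A_0=0$ and $\hat A_j=Y_j-Y_{j-1}$ for $1\le j<H$.
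> 4. Draw $M$ with $\Pr(M=j)\propto e^{\gamma\hat A_j}$. For $\gamma=\infty$, draw it uniformly from the maximizers.
> 5. Run a fresh rollout from $s_M$, with outputs $a'_h$ and reward $R'$. Return $R'\sum_{h>M}\nabla\log\pi_\theta(a'_h\mid\cdot)$.
>
> **Procedure II: training at precision $\sigma$**
> 1. Set $\theta_h(a,1,a)=\sigma$ for all $a$ and $h\ge2$. Set all other parameters to zero.
> 2. Repeat $H$ times:
>    - Let $\hat g$ be the mean of $\lceil\sigma^{-7}\rceil$ GPO samples.
>    - Add $\sigma^{-1/2}\hat g_1$ to layer $1$, and $\sigma^{-3/2}\hat g_h$ to every layer $h\ge2$.
>    - Round every parameter to the nearest multiple of $\sigma$.

One sample costs $mH+2$ rollouts. We call its expectation $g$ the **GPO gradient**.

**The effect of selection.** Let $p_j=\Pr(M=j\mid s_j)$. Lemma 1 in the appendix gives
$$
g=\sum_j\Pr(M=j)\,\mathbb E[\nabla Q_j]+\sum_j\operatorname{Cov}(p_j,\nabla Q_j).
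$$
Uniformly random resets, which correspond to $\gamma=0$, retain only the first sum. In our analysis the transitions are learned through the second.

**An example.** Suppose the state is a fair bit, and each input either flips it or leaves it alone. Say input $1$ leaves it alone. The initial policy has a slight tendency to copy its token on that input. Hence a prefix of length $H-1$ has slightly higher value when its token matches the state.

Random resets visit matching and mismatching prefixes equally often, and their gradients cancel. GPO visits matching prefixes more often. Since it then redraws $x_H$, it learns the correct last transition for *every* input. The same mechanism next operates one step earlier.

## 5 Theoretical Analysis

### 5.1 Convergence of GPO

**Assumption 5.1 (Reversible tracking).** Every map $\delta_h(\cdot,x)$ is a permutation, $q_1$ is uniform, and for some $\mu>0$,
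$$
\Pr(x_h=x\mid x_2,\dots,x_{h-1})\ge\mu
$$
for all $h\ge2$, all $x$ and all histories.

This includes parity, modular sums, and following an object through a sequence of shuffles. The inputs may be correlated, the transitions may vary with $h$, and the prompt may be noisy. Input $1$ need not act as the identity.

**Theorem 5.2.** There is an absolute constant $C$ with the following property. Suppose Assumption 5.1 holds, $1\le m<w$, $\gamma\in(0,\infty]$, and $\varepsilon,\zeta\in(0,1)$. Set
$$
K=\frac{Hw^m}{\mu\,\varepsilon\,\zeta\,(1-e^{-\gamma})},\qquad \sigma=K^{-C}.
$$
With probability at least $1-\zeta$, Procedure II returns a policy with
$$
J(\pi)\ge J^*-\varepsilon .
$$
It uses $H$ updates and $K^{O(1)}$ rollouts and arithmetic operations. The same accuracy is reached if each $\hat g$ is replaced by an arbitrary vector with $\|\hat g-g\|_\infty\le\sigma^3$.

For fixed $m$, the cost is polynomial, and $m=1$ works for every $w$. The proof, in Appendix A.2, shows that the policy recovers every transition table up to a renaming of the intermediate states.

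Position-specific parameters are not always needed. If all $\delta_h$ coincide and input $1$ acts as the identity, layers $2,\dots,H$ may share one table. Two updates then suffice.

### 5.2 Reward-blind resets

Call a reset rule **reward-blind** if it chooses $M$ from the visible text of the sampled episode, without using the rewards of that episode or of rollouts branching from it. The rule may depend on everything learned in earlier updates. Examples include no resets, random resets, entropy-based resets and resets chosen by a previously trained critic.

We allow any differentiable policy, normalized so that $\sum_h|\partial\log\pi_\theta(a_h\mid\cdot)|\le1$ for each parameter. The tabular policy satisfies this, and a larger bound only rescales the error $\tau$ below. A **reward-blind query** asks for either of the following:

- one coordinate of the expected update under a policy and a reward-blind rule of the learner's choice;
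- a statistical query $\mathbb E F(x_1,\dots,x_H,q_H)$, with $|F|\le H$.

Subtracting a baseline, or replacing the reward by exact step advantages, leaves the expected update unchanged. These variants are therefore covered.

**Theorem 5.3.** There is a distribution over tasks satisfying Assumption 5.1, with independent uniform inputs and $J^*=1$, such that the following holds. For every learner making $T$ adaptive reward-blind queries, there are answers with error at most $\tau$ for which its output satisfies
$$
\mathbb E J(\pi)\le\frac1w+\frac{TH^2}{\tau^2\,n^{H-1}} .
$$

Theorem 5.2 also tolerates arbitrary errors of inverse-polynomial size, so the two theorems compare the rules in the same model.

**Corollary 5.4.** Let $w=5$, $n=2$, $m=4$ and $\gamma=\infty$. On every task of Theorem 5.3, GPO reaches accuracy $0.99$ with probability $0.99$ from $\operatorname{poly}(H)$ rollouts. A reward-blind learner with $T\le2^{H/4}$ and $\tau\ge2^{-H/4}$ can be held to expected accuracy $1/5+2H^22^{-H/4}$.

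Appendix A.3 proves Theorem 5.3. It also shows that, with noisy prompts, learning without resets is as hard as learning parity with noise. That statement applies to all polynomial-time algorithms and needs no assumption on gradient error.

### 5.3 General finite-state tasks

The information in the GPO gradient is not confined to reversible tasks. The next result allows states to merge. In particular, it covers yes/no answers computed by any ordered read-once branching program of width $w$.

**Theorem 5.5.** Suppose $x_2,\dots,x_H$ are independent and uniform. Let the transitions and the law of $(x_1,q_1)$ be arbitrary. For $m\ge1$, $\gamma\in(0,\infty]$ and $\varepsilon\in(0,1)$, set
$$
K=\frac{Hwnm}{\varepsilon(1-e^{-\gamma})}.
$$
There is an algorithm that chooses $H$ policies, receives the GPO gradient of each to coordinatewise accuracy $K^{-O(1)}$, and outputs a policy with $J(\pi)\ge J^*-\varepsilon$. It uses $K^{O(1)}$ arithmetic operations and $H-1$ eigendecompositions of $nw\times nw$ matrices. The required accuracy is obtained with probability $1-\zeta$ from $K^{O(1)}\log(2/\zeta)$ rollouts.

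This algorithm, given in Appendix A.4, uses purpose-built probe policies and is not plain gradient ascent. Its only access to the task is through Procedure I. By Theorem 5.3, reward-blind queries cannot replace that access.

## 6 Discussion and Limitations

**Fresh inputs are necessary.** Suppose instead that all inputs appear in the prompt and stay fixed within a GPO sample. On the tasks of Theorem 5.3, all rollouts of that sample then have the same correct answer. Each coordinate of the GPO gradient becomes a statistical query, so the lower bound applies to GPO too. Our separation therefore concerns multi-turn tasks. It does not explain the single-turn benchmark gains in [1].

**Other uses of rewards.** The lower bound does not cover methods that combine the rewards of sibling rollouts nonlinearly, such as group filtering or normalization. Such methods may share the benefit of GPO. We do not claim that its selection rule is the only one that works.

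**The training regime.** Theorem 5.2 uses a tabular policy, and we have not optimized the degree of its polynomial. Its proof needs rounding to suppress premature updates. It uses $m<w$ to establish the sign of the selection bias. We do not know whether that restriction can be removed, or whether plain gradient ascent on a standard architecture can match Theorem 5.5.

## 7 Conclusion

In interactive state tracking, selecting a step by its estimated advantage gives the gradient information that reward-blind resets cannot efficiently supply. One rollout per step is enough to learn reversible tasks from final rewards alone. The bias introduced by selection can thus separate polynomial from exponential training cost.

## Appendix A: Theory

We write $O^*(t)$ for a quantity of absolute value at most $K^{c_0}|t|$. Here $K$ is the parameter of the theorem being proved, and $c_0$ is an absolute constant independent of $C$.

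### A.1 Properties of the selection rule

**Lemma 1.** For any rule that chooses $M$ before the fresh rollout,
$$
g=\sum_j\mathbb E[p_j\nabla Q_j].
$$
For a parameter used only at step $h$, the corresponding coordinate is $\sum_{j<h}\mathbb E[p_j\,\partial Q_{h-1}]$.

*Proof.* Condition on everything before the fresh rollout. If $M=j$, the log-derivative identity shows that the sample has mean $\nabla Q_j$. This gives the first formula. For a parameter used only at step $h$, we have $\partial Q_j=\mathbb E[\partial Q_{h-1}\mid s_j]$ when $j<h$, and $\partial Q_j=0$ otherwise. ∎

**Lemma 2.** Let $\varphi(t)$ be the expectation of a $[0,1]$-valued function of $L$ independent bits with means $t_1,\dots,t_L$. Then $|\partial_i\varphi|\le1$, and
$$
|\varphi(t')-\varphi(t)-\nabla\varphi(t)\cdot(t'-t)|\le L^2\|t'-t\|_\infty^2 .
$$

*Proof.* The function $\varphi$ is multilinear. Its first and mixed second derivatives are averages of first and second differences, which are bounded by $1$ and $2$. Apply Taylor's theorem. ∎

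A higher value at step $j$ raises its score. It also makes a large advantage at step $j+1$ more likely, and that step competes for selection. The next lemma shows that the first effect wins.

**Lemma 3.** Let $1\le j<H$, $m<w$ and $\gamma\in(0,\infty]$. Take independent variables
$$
mY_i\sim\operatorname{Bin}(m,1/w)\ \ (i<j),\qquad
mY_j\sim\operatorname{Bin}(m,t),\qquad
I\sim\operatorname{Bernoulli}(t),
$$
and set $Y_i=I$ for $i>j$. Choose $M$ as in Procedure I. Then
$$
\frac{d}{dt}\Pr(M=j)\Big|_{t=1/w}\ge\frac{1-e^{-\gamma}}{3Hw^m}.
$$

*Proof.* It suffices to treat finite $\gamma$, because $\Pr(M=j)$ is a polynomial in $t$ whose coefficients converge as $\gamma\to\infty$.

Condition on $Y_0,\dots,Y_{j-1}$. When $Y_j=y$, the log-odds of $M=j$ are
$$
\lambda(y,I)=\gamma(y-Y_{j-1})-\log\bigl(B+\mathbf 1\{j\le H-2\}\,e^{\gamma(I-y)}\bigr).
$$
Here $B$ is the total weight of the candidates other than $j$ and $j+1$. It does not depend on $(y,I)$, and $B\ge1$ because of candidate $0$. With $\lambda=\lambda(0,0)$, we get
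$$
\lambda\le0,\qquad
\lambda(y,0)\ge\lambda+\gamma y,\qquad
\lambda(y,1)\ge\lambda+\gamma(2y-1).
$$

Let $S=mY_j+I\sim\operatorname{Bin}(m+1,t)$. Given $S=\ell$, the bit $I$ has mean $\ell/(m+1)$. Hence $f(\ell)=\Pr(M=j\mid S=\ell)$ does not depend on $t$. Let $\Lambda$ be the logistic function. Then $f(0)=\Lambda(\lambda)$, and for $\ell\ge1$,
$$
f(\ell)\ge\alpha\Lambda(\lambda+u)+(1-\alpha)\Lambda(\lambda-v),
$$
where
$$
\alpha=1-\frac{\ell}{m+1},\qquad u=\frac{\gamma\ell}{m},\qquad v=\frac{\gamma(m+2-2\ell)}{m}.
$$

We claim that $f(\ell)\ge f(0)$. This is immediate if $v\le0$. If $v>0$, then $\alpha\ge1/2$ and
$$
\alpha u-(1-\alpha)v=\frac{\gamma\ell(\ell-1)}{m(m+1)}\ge0 .
$$
Thus $\alpha\min(1,u/v)\ge1-\alpha$. Since $\lambda\le0$ and $\Lambda'$ is even and decreasing on $[0,\infty)$,
$$
\Lambda(\lambda+u)-\Lambda(\lambda)
\ge\Lambda(\lambda)-\Lambda(\lambda-u)
\ge\min(1,u/v)\bigl(\Lambda(\lambda)-\Lambda(\lambda-v)\bigr).
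$$
This proves the claim.

Differentiating the binomial law gives
$$
t(1-t)\frac{d}{dt}\mathbb Ef(S)=\mathbb E\bigl[(S-(m+1)t)\,(f(S)-f(0))\bigr].
$$
At $t=1/w$ we have $(m+1)t\le1$, so the integrand is nonnegative. Keeping only $S=m+1$ shows that the derivative is at least $(m+1)w^{-m}(f(m+1)-f(0))$.

The event $Y_{j-1}=0$ has probability $(1-1/w)^m\ge1/3$. On this event, $S=m+1$ gives the largest possible score $\hat A_j=1$. Hence $f(m+1)=\Lambda(\lambda+\gamma)\ge1/H$, and
$$
f(m+1)-f(0)=\Lambda(\lambda+\gamma)\,(1-\Lambda(\lambda))\,(1-e^{-\gamma})\ge\frac{1-e^{-\gamma}}{2H}.
$$
Average over $Y_0,\dots,Y_{j-1}$ and use $m+1\ge2$. ∎

### A.2 Proof of Theorem 5.2

We take $C$ large enough for the finitely many comparisons between powers of $\sigma$ below. Note that $H,w,m,n,1/\mu\le K$.

Every coordinate of a GPO sample lies in $[-1,1]$. By Hoeffding's inequality, some coordinate of some batch has error above $\sigma^3$ with probability at most $2H^2w^2n\,e^{-1/(2\sigma)}\le\zeta$. From now on, assume only that $\|\hat g-g\|_\infty\le\sigma^3$ in every update.

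For $h=H,\dots,2$ in turn, rename the hidden states at time $h-1$ so that $\delta_h(q,1)=q$. This changes neither the observations nor the rewards, and $q_1$ stays uniform.

Call layer $h\ge2$ **fresh** if it has its initial value. Call it **trained** if, for every $(a,x)$, the logit of $\delta_h(a,x)$ exceeds all other logits by at least $\sigma^{-1/4}$. We prove the following invariant for $k=H,\dots,2$:

> Before update $H+1-k$, layers $k+1,\dots,H$ are trained, layers $2,\dots,k$ are fresh, and $\theta_1=0$.

It holds initially. Assume it for some $k\ge2$.

**Step 1: trained layers do not move.** A trained layer deviates from $\delta_h$ with probability at most $we^{-\sigma^{-1/4}}\le\sigma^4$. Each of its gradient coordinates is bounded by the mean absolute score, which is at most $2\sigma^4$. Its update is therefore smaller than $\sigma/2$ and is rounded away.

To compute the other gradients, replace each trained layer by the deterministic rule $a_h=\delta_h(a_{h-1},x_h)$. A GPO sample draws at most $(mH+2)H$ tokens, so by coupling this changes those gradients by $O^*(\sigma^4)$. We work with the modified policy and absorb the difference into an error $O^*(\sigma^3)$ in $\hat g$.

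**Step 2: the values.** After step $k$, the same permutations act on the token and the state. Thus
$$
Q_j=R=\mathbf 1\{a_k=q_k\}\qquad(j\ge k).
$$

On input $1$, a fresh layer copies its incoming token with probability
$$
c=\frac{e^\sigma-1}{e^\sigma+w-1}\in\Bigl[\frac{\sigma}{2w},\,\sigma\Bigr].
$$
In all other cases it writes a uniform token. Consequently $Q_0=1/w$, and for $1\le j\le k$,
$$
Q_j-\frac1w=c^{k-j}\,\Pr(x_{j+1}=\dots=x_k=1\mid s_j)\Bigl(\mathbf 1\{a_j=q_j\}-\frac1w\Bigr).\tag{1}
$$

For $1\le j\le k$, the pair $(q_j,a_j)$ is uniform on $[w]^2$ and independent of $(x_2,\dots,x_H)$. This holds for $j=1$. It is preserved because, given the inputs, the state moves by permutations and the token by doubly stochastic kernels. Also, the law of future inputs given $s_j$ depends only on $x_2,\dots,x_j$.

**Step 3: the unweighted gradient vanishes.** Fix $2\le h\le k$, and let $\partial$ denote differentiation in $\theta_h(a,x,b)$. Applying (1) at time $h$ gives
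$$
\Gamma:=\partial Q_{h-1}
=\mathbf 1\{a_{h-1}=a\}\,c^{k-h}\,\Pr(x_h=x,\ x_{h+1}=\dots=x_k=1\mid s_{h-1})\;\partial\pi_h\bigl(\delta_h(q_{h-1},x)\mid a,x\bigr).
$$
The state $\delta_h(q_{h-1},x)$ is uniform and independent of $(a_{h-1},x_2,\dots,x_H)$. Since $\sum_{b'}\partial\pi_h(b'\mid a,x)=0$,
$$
\mathbb E\Gamma=0,\qquad |\Gamma|\le\sigma^{k-h}.\tag{2}
$$

**Step 4: the selection probabilities.** Given $s_{k-1}$, the estimates $Y_0,\dots,Y_{k-1}$ are formed from independent bits with means $Q_0,\dots,Q_{k-1}$. All later estimates equal one further independent bit, $\mathbf 1\{a_k=q_k\}$, whose mean is $Q_{k-1}$.

By Step 2, $|Q_{k-1}-1/w|\le\sigma$, and $|Q_i-1/w|\le\sigma^2$ for $i\le k-2$. Apply Lemma 2 at the point where all means equal $1/w$. There are constants $\bar p_j$ and $\kappa_j$, with $|\kappa_j|\le m+1$, such that
$$
\Pr(M=j\mid s_{k-1})=\bar p_j+\kappa_j(Q_{k-1}-1/w)+O^*(\sigma^2).\tag{3}
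$$
Lemma 3 gives $\kappa_{k-1}\ge1/(3K)$. For $j\le k-2$, condition (3) on $s_j$ and use the martingale property to obtain
$$
p_j=\bar p_j+O^*(\sigma^2).\tag{4}
$$

**Step 5: layer $k$ becomes trained.** If $2\le h<k$, then Lemma 1, (2) and (4) show that every gradient coordinate of layer $h$ is $O^*(\sigma^3)$. Its update is $O^*(\sigma^{3/2})$ and is rounded away.

For $h=k$, put $b^*=\delta_k(a,x)$ and
$$
\nu_x=\mathbb E\bigl[\Pr(x_k=1\mid s_{k-1})\Pr(x_k=x\mid s_{k-1})\bigr]\ge\mu^2 .
$$
By Lemma 1, (1)–(4) and the independence in Step 2,
$$
\begin{aligned}
g_k(a,x,b)
&=\kappa_{k-1}\,\mathbb E[(Q_{k-1}-1/w)\Gamma]+O^*(\sigma^2)\\
&=\frac{\kappa_{k-1}c\,\nu_x}{w^2}\sum_q\Bigl(\mathbf 1\{q=a\}-\frac1w\Bigr)\partial\pi_k(\delta_k(q,x)\mid a,x)+O^*(\sigma^2)\\
&=\frac{\kappa_{k-1}c\,\nu_x}{w^2}\,\pi_k(b^*\mid a,x)\bigl(\mathbf 1\{b=b^*\}-\pi_k(b\mid a,x)\bigr)+O^*(\sigma^2).
\end{aligned}
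$$
The probabilities of a fresh layer lie in $[1/(2w),3/4]$. So the main term is negative for $b\ne b^*$, and it is at least $\mu^2\sigma/(48Kw^4)$ for $b=b^*$. After the update and rounding, the logit of $b^*$ leads by at least
$$
\frac{\mu^2\sigma^{-1/2}}{48Kw^4}-O^*(\sigma^{1/2})\ge\sigma^{-1/4}.
$$

For layer $1$, equation (1) gives $|\partial Q_0|\le\sigma^{k-1}$. If $k\ge3$, its update is $O^*(\sigma^{3/2})$ and is rounded away. This proves the invariant. If $k=2$, the update leaves $\|\theta_1\|_\infty\le2\sqrt\sigma$, and all other layers are trained.

**Step 6: the last update.** Step 1 still applies, so layers $2,\dots,H$ do not move and we may take $R=\mathbf 1\{a_1=q_1\}$. Write $P(x,b)=\Pr(x_1=x,q_1=b)$. The later inputs are independent of $(x_1,q_1)$ and determine a bijection from $q_1$ to $q_H$. Therefore
$$
J^*=\sum_x\max_bP(x,b).
$$

The event $a_1\ne q_1$ has probability at least $1/3$. On it, $Y_j=0$ for all $j\ge1$, so candidate $0$ has a maximal score. Hence $p_0\ge1/(3H)$. Since $\pi_1(b\mid x)=1/w+O^*(\sqrt\sigma)$, Lemma 1 gives
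$$
g_1(x,b)=\frac{p_0}{w}\Bigl(P(x,b)-\frac1w\sum_{b'}P(x,b')\Bigr)+O^*(\sqrt\sigma).
$$

Consider any $b$ with $P(x,b)<\max_{b'}P(x,b')-\varepsilon/(2w)$. After the update, its logit trails that of a maximizer by at least
$$
\frac{\varepsilon\sigma^{-1/2}}{6Hw^2}-O^*(1)\ge\sigma^{-1/4}.
$$
Such tokens have total probability at most $\sigma^4$. Including the errors of the trained layers,
$$
J(\pi)\ge J^*-\varepsilon/2-H\sigma^4\ge J^*-\varepsilon .
$$
The number of rollouts is $H(mH+2)\lceil\sigma^{-7}\rceil$. ∎

**Shared parameters.** Suppose all $\delta_h$ coincide and input $1$ acts as the identity. No renaming is needed, and the gradient of a shared table is the sum of the layer gradients. By Step 5 with $k=H$, one update trains that table. Step 6 then applies. Sample coordinates and the gradient bound in Step 1 grow by at most a factor $H$, which a larger $C$ absorbs.

### A.3 Proof of Theorem 5.3

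Identify $[w]$ with $\mathbb Z_w$. Let $q_1=x_1$ be uniform, let the later inputs be independent and uniform, and set
$$
\delta_h(q,x)=q+r_h(x).
$$
The task is specified by the shifts $r_h(x)$, which we draw independently and uniformly from $\mathbb Z_w$.

**Reduction to statistical queries.** For a fixed policy, the law of the visible text does not depend on $r$. Under a reward-blind rule, $p_j$ is therefore a function of the visible prefix that does not depend on $r$. By Lemma 1, a gradient coordinate equals
$$
\mathbb E\Bigl[R\sum_h\Bigl(\sum_{j<h}p_j\Bigr)\partial\log\pi_\theta(a_h\mid\cdot)\Bigr],
$$
where the expectation is over one ordinary episode. Averaging over the policy's outputs writes this as $\mathbb EF(x_1,\dots,x_H,q_H)$, with $F$ independent of $r$ and $|F|\le H$.

**Concentration over tasks.** For $u=(x_2,\dots,x_H)$, let $Z_u=\sum_hr_h(x_h)$. Distinct sequences differ at some position, where they use different independent shifts. So the $Z_u$ are uniform and pairwise independent.

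The value of a query is the average of the $n^{H-1}$ variables $\mathbb E_{x_1}F(x_1,u,x_1+Z_u)$. Its variance over $r$ is thus at most $H^2n^{1-H}$.

Answer each query by its mean over $r$ whenever that answer is within $\tau$, and truthfully otherwise. Fix the learner's randomness, and consider the run in which every answer is the mean. Its queries and its output do not depend on $r$, so that output has expected accuracy at most $1/w$. By Chebyshev's inequality and a union bound, the actual run differs from this one with probability at most $TH^2n^{1-H}/\tau^2$. ∎

**Algorithms without resets.** Take $w=n=2$, treat the inputs as bits, and let $r_h(x)=z_hx$ for a secret vector $z$. Let $x_1$ be uniform, and let $q_1$ differ from it by an independent bit of mean $1/4$. Assumption 5.1 holds and $J^*=3/4$.

A noisy parity example $(u,y)$ simulates an episode: draw $x_1$, reveal the bits of $u$ in turn, and reward the answer $x_1\oplus y$. If the labels $y$ are instead uniformly random, every policy has accuracy at most $1/2$ on fresh examples. A polynomial-time learner that plays only full episodes and outputs an efficient policy of accuracy $0.6$ would therefore distinguish noisy parities from random labels.

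### A.4 Proof of Theorem 5.5

Let $\rho=K^{-C}$ for a large absolute constant $C$. We request each gradient to accuracy $\rho^3$.

**Step 1: a backward construction.** Consider functions of $(x_{h+1},\dots,x_H,b)$, where $b\in[w]$, with the inner product of the uniform law. Let $f_h(q)$ be the indicator that these inputs drive state $q$ to $b$. We construct orthonormal functions $G_{h,1},\dots,G_{h,w}$ for which
$$
\Delta_h=\mathbb E\operatorname{dist}\bigl(f_h(q_h),\operatorname{span}_iG_{h,i}\bigr)^2
$$
is small. Start with $G_{H,i}(b)=\sqrt w\,\mathbf 1\{b=i\}$, so that $\Delta_H=0$.

Given $G_h$ with $h\ge2$, list the $D=nw$ orthonormal functions $\sqrt n\,\mathbf 1\{x_h=x\}G_{h,i}$ as $F_1,\dots,F_D$. Since $x_h$ is uniform and independent of $q_{h-1}$, the mean squared distance from $f_{h-1}(q_{h-1})$ to their span is $\Delta_h$. Define
$$
\beta_i(q)=\langle f_{h-1}(q),F_i\rangle,\qquad
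\Sigma=\mathbb E\bigl[\beta(q_{h-1})\beta(q_{h-1})^\top\bigr].
$$
The matrix $\Sigma$ has rank at most $w$. Steps 2 and 3 produce a symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_{\rm op}=O^*(\rho^{1/3})$.

Use the top $w$ orthonormal eigenvectors of $\hat\Sigma$ as coefficients on the $F_i$ to define $G_{h-1}$. Let $\Pi$ project onto these eigenvectors. By Weyl's inequality, all remaining eigenvalues of $\hat\Sigma$ are at most $\|\hat\Sigma-\Sigma\|_{\rm op}$. Hence
$$
\Delta_{h-1}=\Delta_h+\operatorname{tr}\bigl((\mathrm{Id}-\Pi)\Sigma\bigr)
\le\Delta_h+2D\|\hat\Sigma-\Sigma\|_{\rm op}.
$$
It follows that $\Delta_1=O^*(\rho^{1/3})$. Each $G_{h,i}$ can be evaluated by multiplying at most $H$ matrices of size $w\times w$.

**Step 2: a probe policy.** Let $\tilde F_i$ be $\rho^{1/3}F_i$ clipped to $[-1,1]$, and put $\tilde\beta_i(q)=\langle f_{h-1}(q),\tilde F_i\rangle$. Since $0\le f_{h-1}(q)\le1$ and $\mathbb EF_i^2=1$,
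$$
|\rho^{-1/3}\tilde\beta_i(q)-\beta_i(q)|\le\mathbb E\bigl(|F_i|-\rho^{-1/3}\bigr)_+\le\rho^{1/3}.\tag{5}
$$

The probe has parameter $\theta\in\mathbb R^{D\times D}$, evaluated at $\theta=\mathrm{Id}/2$. It writes blanks except as follows.

- At step $h-1$, it writes a uniform pair $(\xi,i)\in\{\pm1\}\times[D]$.
- At step $h$, it writes $(\xi',i')$ with probability $(1+\xi\xi'\theta_{ii'})/(2D)$.
- At the end of step $H$, it answers $b$ with probability $\rho\bigl(1+\xi'\tilde F_{i'}(x_h,\dots,x_H,b)\bigr)/w$. Otherwise it declines.

Put $j=h-1$. Then $Q_l\le\rho$ for every $l<H$, and $Q_l=\rho/w$ for $l<j$ at every $\theta$. Moreover,
$$
Q_j=\frac\rho w+\frac{\rho\xi}{D}\sum_{i'}\theta_{ii'}\tilde\beta_{i'}(q_j).\tag{6}
$$

**Step 3: its GPO gradient.** Given the first episode, apply Lemma 2 to the $mH$ rollout rewards at the point where all their means are zero. Then condition on $s_j$. The martingale property gives
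$$
p_j=\bar p+\kappa Q_j+O^*(\rho^2),
$$
where $\bar p$ is a constant and
$$
\kappa=m\sum_{l=j}^{H-1}\Bigl(\chi_l-\frac1H\Bigr).
$$
Here $\chi_l$ is the probability of selecting $j$ when exactly one rollout succeeds and that rollout starts from $s_l$. Thus $\kappa$ is computable from $m,\gamma,H,j$.

For finite $\gamma$, let $u=e^{\gamma/m}$. In each of these configurations the total selection weight is at most $H-1+u$. Candidate $j$ has weight $u$ if $l=j$ and weight $1$ if $l>j$. Therefore
$$
\kappa\ge m\Bigl(\frac{u+H-1-j}{H-1+u}-\frac{H-j}{H}\Bigr)
=\frac{mj(u-1)}{H(H-1+u)}
\ge\frac{m(1-e^{-\gamma/m})}{H^2}
\ge\frac{1-e^{-\gamma}}{H^2}.
$$
The bound for $\gamma=\infty$ follows by taking the limit.

Only $Q_j$ contributes to the first formula of Lemma 1. Since $\xi$ has mean zero, (6) yields
$$
g_{ii'}=\frac{\kappa\rho^2}{2D^3}\,\mathbb E\bigl[\tilde\beta_i(q_j)\tilde\beta_{i'}(q_j)\bigr]+O^*(\rho^3).
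$$
Multiply the received gradient by $2D^3\rho^{-8/3}/\kappa$ and symmetrize it. By (5), the result is the required $\hat\Sigma$.

**Step 4: the prompt.** Let $P_x=\mathbb E[\mathbf 1\{x_1=x\}f_1(q_1)]$, so that
$$
P_x(x_2,\dots,x_H,b)=\Pr(x_1=x,\ q_H=b\mid x_2,\dots,x_H).
$$
Its distance from the span of $G_1$ is at most $\sqrt{\Delta_1}$.

Define $\tilde G_{1,i}$ by the same scaling and clipping. The last probe writes $(\xi,i)\in\{\pm1\}\times[w]$ at step $1$ with probability $(1+\xi\theta_{x_1,i})/(2w)$, evaluated at $\theta=0$. It answers $b$ with probability $\rho\bigl(1+\xi\tilde G_{1,i}(x_2,\dots,x_H,b)\bigr)/w$. Lemma 2 gives $p_0=1/H+O^*(\rho)$, so
$$
g_{x,i}=\frac{\rho}{Hw}\langle P_x,\tilde G_{1,i}\rangle+O^*(\rho^2).
$$
As in (5), this determines each $\langle P_x,G_{1,i}\rangle$ to within $O^*(\rho^{1/3})$. The resulting expansion $\hat P_x$ satisfies $\|\hat P_x-P_x\|=O^*(\rho^{1/6})$.

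Output the policy that answers $\arg\max_b\hat P_{x_1}(x_2,\dots,x_H,b)$. For $C$ large enough,
$$
J^*-J(\pi)\le2\sum_x\mathbb E\max_b|\hat P_x-P_x|
\le2\sqrt w\sum_x\|\hat P_x-P_x\|
=O^*(\rho^{1/6})\le\varepsilon .
$$

We used $H$ probes. Every coordinate of their GPO samples lies in $[-2,2]$, so Hoeffding's inequality and a union bound give the stated number of rollouts. ∎
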